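# Smooth but Not Strong: Two Sharp Thresholds for $L_2$-Smoothed Pairwise MAP Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear programming (LP) relaxations of MAP inference can be regularized by two quadratic terms. One makes the dual smooth, the other makes it strongly convex, and together they give linear convergence. We ask how much smoothing is needed before the second term can be dropped.

We answer this in the worst case for pairwise models with $n$ variables, bounded degree, a fixed number $d$ of labels, and interaction strength at most $J$. The smoothing parameter $\gamma$ has two sharp thresholds, $(d-1)^2J$ and $(d-1)(d-2)J$. As $\gamma$ decreases past them, the number of gradient steps per constant-factor reduction of the smoothed dual error jumps from $\Theta(1)$ to $\Theta(n^2)$, and then to $2^{\Theta(n)}$. The thresholds are not specific to gradient descent. Solving the smoothed program to high accuracy takes a nearly linear number of operations in the first regime, is equivalent to minimum cut up to logarithmic factors in the second, and is as hard as bounded LP feasibility in the third.

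## 1 Introduction

Finding the *maximum a-posteriori* (MAP) assignment of a graphical model is NP-hard, and a common remedy is to solve an LP relaxation. The dual of this relaxation is non-smooth, which makes it difficult to optimize. Meshi, Mahdavi and Schwing [1] proposed two modifications. An $L_2$ term of weight $\gamma$ in the primal smooths the dual, and gradient descent then has rate $O(1/\gamma\epsilon)$. A further $L_2$ term in the dual gives linear convergence, but the agreement constraints are then enforced only softly.

It is natural to ask whether the second term is needed. The smoothed primal is already a Euclidean projection, and in the synthetic experiment of [1] the second term brought no gain. On the other hand, $L_2$ smoothing produces sparse beliefs, and a sparse edge belief can act as a hard equation between its endpoints. Such equations are what make the original relaxation as hard as a general LP [2].

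In this paper we determine which equations survive smoothing in pairwise models. Under heavy smoothing none do. Below a first threshold an edge can *copy* a probability, and below a second it can *add* two probabilities. For bounded degree and a fixed label set, we show that this gives three regimes of worst-case complexity, and we determine the behavior at the thresholds themselves. For binary models the third regime is empty, so smoothing alone gives linear convergence with a polynomial constant for every $\gamma$. With three or more labels, every sufficiently small $\gamma$ lies in the third regime, where dropping the second term can cost an exponential factor.

## 2 Related Work

The rates in [1] for smoothing alone are polynomial in $1/\epsilon$, as are the later rates of Lee et al. [3] for entropy smoothing. Error-bound arguments give linear convergence without strong convexity [e.g., 4, 5], with constants that depend on the instance. Our question concerns the size of this constant. González-Sanz et al. [6, 7] prove linear convergence and a Polyak–Łojasiewicz inequality for quadratically regularized optimal transport. That problem corresponds to a single edge with fixed marginals, whereas the thresholds below concern the coupling of many edges. Polynomial constants are known for decomposable submodular minimization [8, 9], and the path argument for our second regime is similar in spirit.

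Without smoothing, the binary relaxation reduces to minimum cut [10]. Průša and Werner [2] showed that three labels suffice to encode any LP. We borrow their idea of encoding copies and additions in marginals. We also use the decomposition of an LP into such equations, which goes back to Itai [11], in the approximate form considered by Ding et al. [12]. These results do not address a quadratic term as large as the interactions. To our knowledge, neither threshold was previously known.

Our upper bounds fix the node marginals and then complete each edge separately, following Savchynskyy and Schmidt [13]. Our primal algorithm uses the known reduction of total-variation problems to minimum cuts [14, 15].

## 3 Problem Formulation

Consider a simple graph with at most $n$ nodes and degree at most $D$, where $D\ge3$. Each node has $d\ge2$ labels, and the regions $r$ are the nodes and edges. Let $\Delta^\times$ be the product of the region simplices. For an edge $e=ij$ let $(A\mu)_{ei}(a)=\sum_b\mu_e(a,b)-\mu_i(a)$, and similarly at $j$. The local polytope is $\mathcal M_L=\{\mu\in\Delta^\times:A\mu=0\}$. The smoothed primal and its dual [1] are

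$$\max_{\mu\in\mathcal M_L} f(\mu):=\theta^\top\mu-\frac\gamma2\|\mu\|^2,\tag{1}$$

$$\min_\delta g(\delta):=\max_{\mu\in\Delta^\times}\big(f(\mu)-\delta^\top A\mu\big),\tag{2}$$

and $f^*=g^*$. All errors in this paper refer to these objectives. The maximizer $u$ in Eq. (2) is the vector of *beliefs*. The gradient $\nabla g=-Au$ is Lipschitz with constant $L=(d+1)D/\gamma\ge\|A\|^2/\gamma$.

The unary factors are arbitrary. The pairwise factors have *strength at most $J$*, meaning that for all labels

$$\theta_e(a,b)+\theta_e(a',b')-\theta_e(a,b')-\theta_e(a',b)\le J,\qquad \|\theta_e\|_\infty\le J.\tag{3}$$

We call the first expression a *cross difference*. The second condition is only a normalization: it follows from the first once the first row and column of $\theta_e$ are absorbed into the unary factors.

By rescaling we take $\gamma=1$ in all proofs, so that the strength is $\beta=J/\gamma$. Unless stated otherwise, constants depend only on $d$, $D$ and $\beta$.

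Write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$. Each belief is a simplex projection, so $u_r=z_r^+$, where $z_r$ equals $(\theta-A^\top\delta)_r$ minus a constant. Expanding the square gives

$$g(\delta)-f(\mu)=\tfrac12\|\mu-u\|^2+\langle z^-,\mu\rangle\qquad\text{for all }\mu\in\mathcal M_L.\tag{4}$$

## 4 Smoothing Without Strong Convexity

In this section we state our guarantees. Table 1 defines the three regimes and summarizes the results. Notice that the thresholds do not depend on the degree.

| Regime | Smoothing | Gradient descent, $T(n)$ | High-accuracy solution |
|---|---|---|---|
| I | $\gamma\ge(d-1)^2J$ | $\Theta(1)$ | nearly linear |
| II | $(d-1)(d-2)J\le\gamma<(d-1)^2J$ | $\Theta(n^2)$ | equivalent to minimum cut |
| III | $\gamma<(d-1)(d-2)J$ | $2^{\Theta(n)}$ | as hard as bounded LP feasibility |

Table 1: Worst-case complexity of the smoothed program for fixed $d$, $D$, $J$ and $\gamma>0$.

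### 4.1 Gradient Descent in the Dual

Run $\delta^{t+1}=\delta^t-\frac1L\nabla g(\delta^t)$ from $\delta^0=0$, and let $G_t=g(\delta^t)-g^*$. Define $T(n)$ as the least $T\ge1$ such that $G_t\le e^{-t/T}G_0$ for all $t$ and all models of Section 3.

**Theorem 1.** *$T(n)$ is $\Theta(1)$ in Regime I, $\Theta(n^2)$ in Regime II, and $2^{\Theta(n)}$ in Regime III. For $d=2$ and every $\gamma>0$, we have $T(n)=O(n^2+nJ/\gamma)$ with a constant depending only on $D$.*

The upper bounds are proved in Appendix B and the lower bounds in Appendix D. The slow instances have very small initial error, so they are consistent with the sublinear bounds of [1].

### 4.2 Minimum Cuts in the Primal

For $\epsilon\in(0,1/2)$, an *$\epsilon$-solution* is a point $\mu\in\mathcal M_L$ with $f(\mu)\ge f^*-\gamma\epsilon$. Let $U=\max(2,\|\theta\|_\infty/\gamma)$. We count arithmetic operations.

In *bounded LP feasibility* we are given an integer system $Hy=b$, whose nonzero entries have $N$ bits in total and magnitude at most $W$. It is promised to have a solution with $0\le y\le W$. Given $\xi\in(0,1)$, the task is to find $y\ge0$ with $\|Hy-b\|_\infty\le\xi$.

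**Theorem 2.**

*(a) In Regime I, an $\epsilon$-solution can be found in $O(n\log(n/\epsilon))$ operations.*

*(b) In Regime II, an $\epsilon$-solution can be found with $O(\log^2(nU/\epsilon))$ minimum $s$–$t$ cuts and $O(n)$ operations per cut. The cuts are in undirected graphs with $O(n)$ edges and integer capacities at most $\mathrm{poly}(nU/\epsilon)$.*

*(c) Conversely, in Regime II, undirected minimum $s$–$t$ cut with $m$ edges and integer capacities at most $W$ reduces to finding $O(\log(mW))$ $\epsilon$-solutions, with $n=O(m)$, $U=O(1)$ and $1/\epsilon=\mathrm{poly}(mW)$.*

*(d) In Regime III, bounded LP feasibility reduces to finding one $\epsilon$-solution, with $n=O(N)$, $U=O(1)$ and $1/\epsilon=\mathrm{poly}(NW/\xi)$.*

*Both reductions use a nearly linear number of operations per call.*

The proofs are in Appendices C and E. With the randomized almost-linear maximum flow algorithm [16], the cost is $n^{1+o(1)}\mathrm{polylog}(U/\epsilon)$ for every fixed $\gamma\ge(d-1)(d-2)J$. The same bound at any smaller $\gamma$ would give an almost-linear algorithm for bounded LP feasibility.

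**Optimization** Parts (a) and (b) use Algorithm 1. Let $F(p)$ be the maximum of $f$ over the points of $\mathcal M_L$ with node marginals $p$. In Regimes I and II, each edge contributes at most one kink to $F$ near $p$, up to a quadratic error. Keeping these kinks and linearizing the rest gives a concave lower bound $M_p$, defined in Eq. (11).

---
**Algorithm 1** Ascent on node marginals

1: Initialize $p_i$ to the projection of $\theta_i$ onto the simplex
2: **for** $O(\log(n/\epsilon))$ rounds **do**
3: &emsp;Find the best coupling of $p_i,p_j$ on each edge, and form $M_p$
4: &emsp;Replace $p$ by an approximate maximizer of $M_p$
5: **return** $p$ together with its best couplings

---

### 4.3 The Origin of the Thresholds

Suppose the support of an edge belief splits into two blocks with disjoint rows and columns. By Eq. (3), the largest entries of the blocks sum to at most $\beta$. Since the total mass is one, some block has at least $1/\beta$ entries.

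The first split that becomes possible has blocks $1\times1$ and $(d-1)\times(d-1)$. It imposes a copy, $\mu_i(a)=\mu_j(b)$. The next has blocks $2\times1$ and $(d-2)\times(d-1)$, and imposes an addition, $\mu_i(a)+\mu_i(a')=\mu_j(b)$.

One might hope to obtain additions earlier, by combining copies with the normalization of a node. Lemma 1 in Appendix A rules this out: for $d\ge3$ in Regime II, only the least likely label of a node can be copied.

## 5 Hard Instances

We now construct the models used in all lower bounds. Let $Bx=0$ be a system of equations of the forms $x_i=x_j$ and $x_i+x_j=x_k$. Each equation has distinct variables, and each variable occurs at most three times. Copies are allowed in Regimes II and III, and additions only in Regime III.

Each variable becomes a *wire* node, whose label $d$ is its *signal* label. Each addition becomes an *adder* node with signal labels $d-1$ and $d$. Every edge is directed into a wire and carries a set $S$ of signal labels of its tail:

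- A copy $x_i=x_j$ is an edge from $i$ to $j$ with $S=\{d\}$.
- The adder of $x_i+x_j=x_k$ has edges to $i$, $j$ and $k$, with $S=\{d-1\}$, $\{d\}$ and $\{d-1,d\}$ respectively.

The graph has degree at most three. An edge entry $(a,b)$ is *forbidden* if exactly one of $a\in S$ and $b=d$ holds.

Let $\mu^0\in\mathcal M_L$ be uniform on the non-signal labels of each node, and a product on each edge. Its edge entries are at most $h$, where $h=1/(d-1)^2$ in Regime II and $h=1/((d-1)(d-2))$ in Regime III. In both cases $h<\beta$, so we can fix a rational $c$ with $0<c\le(\beta-h)/2$.

To obtain $\theta$, start from $\mu^0$. Subtract a penalty $c_e\in(0,c]$ from the forbidden entries of each edge $e$, and add a reward $r_j$ to the signal label of each wire $j$. We take $c_e=c$ unless stated otherwise. The non-signal columns of $\theta_e$ are identical, and $\theta_e(a,b)-\theta_e(a,d)\in[-c,h+c]$ for $b\ne d$. Cross differences are therefore at most $h+2c\le\beta$, and Eq. (3) holds.

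For $\mu\in\Delta^\times$, let $x_j=\mu_j(d)$ be its wire signals and $\pi_e$ its forbidden mass on $e$. Then

$$f(\mu)-f(\mu^0)=r^\top x-\sum_ec_e\pi_e-\tfrac12\|\mu-\mu^0\|^2.\tag{5}$$

If $\mu\in\mathcal M_L$, an edge from $i$ to $j$ has $\pi_e\ge|\mu_i(S)-x_j|$. With $c_e=c$, the triangle inequality gives

$$f(\mu)-f(\mu^0)\le r^\top x-c\|Bx\|_1.\tag{6}$$

Conversely, for $0\le x\le1/2$ define $\mu[x]\in\Delta^\times$ as follows. Wire $j$ has signal $x_j$, each adder has its two inputs as signals, and the remaining mass of each node is uniform on its non-signal labels. On each edge, row $a$ spreads the tail's probability of $a$ uniformly over its non-forbidden entries. Thus $\mu[x]$ has no forbidden mass. It is affine in $x$ with $\mu[0]=\mu^0$, and each $x_j$ affects $O(1)$ regions. Each equation contributes at most one nonzero block to $A\mu[x]$, of norm at most $\sqrt2$ times its residual. Hence, for a constant $C_0\ge1$,

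$$\|\mu[x]-\mu^0\|\le C_0\|x\|,\qquad\|A\mu[x]\|\le\sqrt2\,\|Bx\|.\tag{7}$$

## 6 Conclusion

We determined when $L_2$ smoothing alone gives fast linear convergence for pairwise models with bounded degree and a fixed label set. The worst-case rate is independent of the model size exactly when $\gamma\ge(d-1)^2J$, and polynomial exactly when $\gamma\ge(d-1)(d-2)J$. For $d\ge3$ both conditions require heavy smoothing, which gives a worst-case justification for the second quadratic term of [1].

We did not address typical instances. It would also be interesting to find the thresholds for higher-order factors, and for restricted families such as Potts models.

# Supplementary Material

## A A Single Edge

Let $z$ be a $d\times d$ matrix with cross differences at most $\beta$, such that $P=z^+$ has total mass one. Denote the marginals of $P$ by $p$ and $q$.

Call $z$ *tight* if every row and column has a nonnegative entry. Any such $z$ can be tightened: raise each all-negative row by a constant until its maximum is zero, and then do the same for columns. This preserves $P$ and the cross differences, and alters only rows and columns of zero mass. In this appendix $z$ is tight.

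Fix $\tau>0$. A nonempty rectangle $R\times C$ is *blocked* if $z<-\tau$ on it. Its *slack* is

$$s=q(C^c)-p(R)=P(R^c\times C^c).$$

A blocked rectangle is *critical* if $s\le\tau/4$. Its *constraint* on vectors $p',q'$ of equal total mass is $p'(R)\le q'(C^c)$.

**Lemma 1.** *In Regime I there are no critical rectangles. In Regime II every critical constraint has the form $p'_a\le q'_b$ or $q'_b\le p'_a$. If in addition $d\ge3$, then $p_{a'}>p_a+\tau$ and $q_{b'}>q_b+\tau$ for all $a'\ne a$ and $b'\ne b$.*

*Proof.* Let $R\times C$ be critical. By tightness, the blocks $R\times C^c$ and $R^c\times C$ are nonempty, and the maxima $h_1,h_2$ of $z$ on them are nonnegative. Consider the cross difference through these two entries. Of its other corners, one lies in $R\times C$ and the other in $R^c\times C^c$. Hence

$$h_1+h_2<\beta+s-\tau.\tag{8}$$

Let $m\le(d-1)^2$ be the number of entries in the larger block. Since $1-s\le m(h_1+h_2)$, we get $1/m<\beta+2s-\tau<\beta$. This is impossible in Regime I.

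Consider Regime II. For $d=2$ both blocks are single entries, and we are done. For $d\ge3$ let $k=(d-1)(d-2)\ge2$, so that $k\beta\le1$. Then $m>k$, which forces $m=(d-1)^2$. Up to transposition, $R=\{a\}$ and $C^c=\{b\}$. The constraint is $p'_a\le q'_b$, and $p_a=h_1$, $q_b=h_1+s$.

The block $R^c\times C$ has mass $1-h_1-s$. Removing any one of its rows or columns leaves $k$ entries. By Eq. (8), their mass is at most $kh_2<1-2(h_1+\tau-s)$. The removed line therefore has mass greater than $h_1+2\tau-3s\ge h_1+s+\tau$. ∎

**Lemma 2.** *Let $p',q'\ge0$ have equal mass and satisfy every critical constraint. If $\|p'-p\|_1+\|q'-q\|_1\le\tau/4$, then they have a coupling $P'$ with $\|P'-P\|_1\le d\tau/4$ and $\langle z^-,P'\rangle\le d\tau^2/4$.*

*Proof.* By the supply–demand theorem [17], a coupling supported on $\{z\ge-\tau\}$ exists if and only if the constraints of all blocked rectangles hold. The critical ones hold by assumption. The others hold because their slack exceeds $\tau/4$.

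Take such a coupling $P'$ and view $P'-P$ as a flow between rows and columns. Decompose it into simple paths and cycles that follow its direction, and delete the cycles. Each entry stays between its values in $P$ and $P'$, so the result is still a coupling supported on $\{z\ge-\tau\}$. The paths have total weight at most $\tau/8$ and fewer than $2d$ edges each, which gives the first bound. The second follows because $P$ vanishes wherever $z<0$. ∎

For probability vectors $p',q'$, define the edge cost

$$E_z(p',q')=\min\Big\{\tfrac12\|P'-P\|^2+\langle z^-,P'\rangle:\ P'\text{ is a coupling of }p',q'\Big\}.$$

Under the hypotheses of Lemma 2, $E_z=O(\tau^2)$, with a constant depending only on $d$.

## B Convergence Rate of Gradient Descent

Fix an iterate, with error $G$ and beliefs $u$. Let $\nu=Au$ and $\sigma=\|\nu\|_1$, so that $\sigma^2=O(n\|\nu\|^2)$. We may assume $\sigma>0$. The next step decreases $g$ by at least $\|\nu\|^2/(2L)$. It therefore suffices to prove $G\le\kappa\|\nu\|^2$, with $\kappa=O(1)$, $O(n^2)$ and $2^{O(n)}$ in the three regimes.

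**Bounded iterates** Each message $\delta_{ei}(\cdot)$ sums to zero throughout the run. Its entry $a$ increases by at most one per step, and only if $z_e(a,b)>0$ for some $b$. In that case choose $a'$ with $\delta_{ei}(a')\le0$. Since $z_e(a',b)\le1$, Eq. (3) gives $\delta_{ei}(a)<1+2\beta$.

All entries thus remain at most $2+2\beta$, and $\|\delta^t\|_\infty\le2d(1+\beta)$. In particular $\|z_e\|_\infty=O(1)$. Gradient descent converges in value, so a limit point of the iterates is a minimizer obeying the same bound. By convexity,

$$G\le4d(1+\beta)\sigma.\tag{9}$$

In the first two regimes we construct $\mu\in\mathcal M_L$ and bound $G\le g(\delta)-f(\mu)$ by Eq. (4). Call a label of node $i$ *dead* if some incident edge belief gives it zero mass. We always choose $\mu_i$ within the support of $u_i$, so that $\langle z_i^-,\mu_i\rangle=0$. If $\mu_i$ and $\mu_j$ also vanish on dead labels, then tightening $z_e$ does not change the cost of any of their couplings, and Appendix A applies.

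**Regime I** Let $\rho_i=\sum_{e\ni i}\|\nu_{ei}\|_1$. The dead labels have $u_i$-mass at most $\rho_i$. If $\rho_i<1$, let $\mu_i$ be $u_i$ conditioned on the other labels. Otherwise let $\mu_i=u_i$. In both cases $\|\mu_i-u_i\|_1\le2\rho_i$.

On an edge with $\rho_i,\rho_j<1$, apply Lemmas 1 and 2 with $\tau=12(\rho_i+\rho_j)$, or keep $u_e$ if this is zero. The cost is $O(\rho_i^2+\rho_j^2)$. On any other edge, every coupling costs $O(1)$, which is again $O(\rho_i^2+\rho_j^2)$. Summing gives $G=O(\|\nu\|^2)$.

**Regime II** If $\sigma\ge1/(3d)$, Eq. (9) gives $G=O((1+\beta)\sigma^2)$. Assume $\sigma<1/(3d)$ and set $\tau=52d\sigma$.

Form a directed graph on the pairs $v=(i,a)$, with an arc $v\to v'$ for every critical constraint $\mu(v)\le\mu(v')$ of the tightened edge matrices. For $d=2$ also include the equivalent arc $\bar v'\to\bar v$, where the bar denotes the other label.

Slacks are nonnegative, so an arc $(i,a)\to(j,b)$ on edge $e$ satisfies

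$$u_i(a)\le u_j(b)+|\nu_{ei}(a)|+|\nu_{ej}(b)|.$$

A simple path uses each coordinate of $\nu$ at most twice, and a dead label has $u(v)\le\sigma$. Let $\tilde u$ be the node beliefs with dead labels set to zero. Let $\ell(v)$ be the minimum of $\tilde u$ over all pairs reachable from $v$, including $v$. Then $\ell\ge0$ satisfies every arc, vanishes on dead labels, and obeys $u-3\sigma\le\ell\le u$. It remains to restore the missing mass at each node.

- For $d\ge3$, give it to a label maximizing $u_i$. This label is not dead, since its mass is at least $1/d>\sigma$. It is incident to no arc, by Lemma 1 and $\tau>\sigma$. All arcs therefore remain satisfied.
- For $d=2$, at most one label per node has $\ell=0$, since $3\sigma<1/2$. If there is one, give the missing mass to the other label. Otherwise set $\mu(v)=(1+\ell(v)-\ell(\bar v))/2$. An arc $v\to v'$ holds trivially if $\ell(v)=0$ or $\ell(\bar v')=0$. If neither is zero, then $0<\ell(v)\le\ell(v')$ and $0<\ell(\bar v')\le\ell(\bar v)$. Both nodes then use the formula, and the arc holds.

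In both cases $\|\mu_i-u_i\|_1\le6d\sigma$. The marginals of each edge must therefore move by at most $12d\sigma+\sigma\le\tau/4$ in total. Lemma 2 and Eq. (4) give $G=O(n\sigma^2)$.

Altogether $\kappa=O(n^2+n\beta)$, with a constant depending only on $d$ and $D$. This argument is also valid in Regime I, where there are no arcs. It thus proves the last claim of Theorem 1 as well.

**Regime III** Consider the LP that minimizes $\|A\mu\|_1$ over all $\mu\in\Delta^\times$ supported within the support of $u$. It has $O(n)$ variables, data in $\{0,\pm1\}$, and $O(1)$ nonzeros per constraint. By Hadamard's inequality its subdeterminants are at most $2^{O(n)}$. By Cramer's rule its value is either zero or at least some $\sigma_0=2^{-O(n)}$.

If $\sigma\ge\sigma_0$, Eq. (9) gives $G\le2^{O(n)}\sigma^2$. Otherwise the value is zero, and we use the following consequence of [18, Theorem 10.5]. Let $Q$ be an integer matrix with $m$ columns and subdeterminants at most $\Lambda$ in magnitude. If $Qx\le b$ and the system $Qx'\le b'$ is feasible, then the latter has a solution with $\|x-x'\|_\infty\le m\Lambda\|b-b'\|_\infty$.

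Changing the constraint $A\mu=\nu$ to $A\mu=0$ thus gives $\mu\in\mathcal M_L$, supported within the support of $u$, with $\|\mu-u\|\le2^{O(n)}\sigma$. Eq. (4) again gives $G\le2^{O(n)}\sigma^2$. ∎

## C Analysis of Algorithm 1

Fix node marginals $p$. By the KKT conditions, the best coupling on $e=ij$ is $z_e^+$, where

$$z_e(a,b)=\theta_e(a,b)-\alpha_{ei}(a)-\alpha_{ej}(b).$$

This problem has constant size, and we may take $z_e$ tight. Each row and column then has an entry in $[0,1]$, and all entries are at most one. Hence each multiplier vector has range at most $1+2\beta$, and we may take $\alpha$ and $z_e$ to be $O(1)$.

Let $v_i=\theta_i-p_i+\sum_{e\ni i}\alpha_{ei}$. Expanding the square on each region gives

$$F(p')=F(p)+v^\top(p'-p)-\tfrac12\|p'-p\|^2-\sum_{e=ij}E_{z_e}(p'_i,p'_j).\tag{10}$$

**One kink per edge** We use the notation of Appendix A for a single edge. In Regime I set $\psi=0$. In Regime II choose labels $a,b$ as follows. For $d\ge3$, take least likely labels of $p$ and $q$, with one fixed choice per node. For $d=2$, tightness places all negative entries on one diagonal. Take $a=1$, and choose $b$ so that they lie in $\{(a,\bar b),(\bar a,b)\}$.

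By Lemma 1, for every $\tau$ the only possible critical constraints are $p'_a\le q'_b$ and its reverse. Define

$$\psi(p',q')=w\,(p'_a-q'_b)^++w'(q'_b-p'_a)^+,\qquad w=\min_{b'\ne b}z^-_{ab'},\quad w'=\min_{a'\ne a}z^-_{a'b}.$$

**Lemma 3.** *In Regimes I and II, $\psi\le E_z\le\psi+O(\rho^2)$, where $\rho=\|p'-p\|_1+\|q'-q\|_1$.*

*Proof.* Every coupling puts mass at least $(p'_a-q'_b)^+$ in row $a$ outside column $b$, and symmetrically. This gives the lower bound.

For the upper bound assume $\rho>0$, and let $\tau=12\rho$. If no critical constraint is violated, apply Lemma 2. Otherwise, by symmetry, suppose that $p'_a\le q'_b$ is critical and is violated by $\zeta>0$. Since $p_a\le q_b$, we have $\zeta\le\rho$.

Let $b'$ attain $w$. Then $q'_{b'}\ge\zeta$. For $d\ge3$ this holds because $q_{b'}>\tau$, and for $d=2$ because $q'_{b'}=1-q'_b$. Subtract $\zeta$ from $p'_a$ and from $q'_{b'}$. The new vectors satisfy both possible constraints with equality, and lie within $3\rho=\tau/4$ of $(p,q)$. Couple them by Lemma 2 and add mass $\zeta$ at $(a,b')$. The cost is at most $w\zeta+O(\rho^2)$. ∎

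**Number of rounds** For a large enough constant $K\ge1$, Eq. (10) and Lemma 3 show that

$$M_p(p'):=F(p)+v^\top(p'-p)-\sum_{e=ij}\psi_e(p'_i,p'_j)-K\|p'-p\|^2\tag{11}$$

satisfies $F(p')-K\|p'-p\|^2\le M_p(p')\le F(p')$.

Let $p^*$ maximize $F$, and let $G=F(p^*)-F(p)$. Since $F$ is 1-strongly concave, $\|p^*-p\|^2\le2G$. At $p'=p+(p^*-p)/(4K)$, concavity therefore gives $M_p(p')\ge F(p)+G/(8K)$.

Maximizing $M_p$ to within $\epsilon/(16K)$ leaves error at most $(1-\frac1{8K})G+\frac{\epsilon}{16K}$. The initial point maximizes the node terms, and each edge term has range $O(1)$, so the initial error is $O(n)$. Hence $O(\log(n/\epsilon))$ rounds suffice.

**Cost of a round** In Regime I, maximizing $M_p$ takes one simplex projection per node. This proves Theorem 2(a).

In Regime II, the functions $\psi_e$ involve only one coordinate $x_i$ of each $p'_i$. Optimize out the other coordinates, and write each $\psi_e$ as a multiple of an absolute value plus a linear term. The problem becomes

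$$\min_{x\in[0,1]^n}\ \sum_i\phi_i(x_i)+\sum_{ij}\omega_{ij}|x_i-x_j|.\tag{12}$$

Here $0\le\omega_{ij}=O(1)$, and each $\phi_i$ is convex, $O(U)$-Lipschitz and computable in $O(1)$ operations.

For $d=2$, some terms are $|x_i-(1-x_j)|$ instead. We remove them by the usual doubling [10]. Introduce $\bar x_i$ in place of $1-x_i$, and replace each term by the average of its two forms, such as $\frac12(\phi_i(x_i)+\phi_i(1-\bar x_i))$ and $\frac12(|x_i-\bar x_j|+|\bar x_i-x_j|)$. The result has the form of Eq. (12), and agrees with the original at $\bar x=1-x$. By convexity, mapping a solution to $(x+1-\bar x)/2$ does not increase its value.

Restrict $x$ to a uniform grid of $m=\mathrm{poly}(nU/\epsilon)$ values. Round the weights, and the increments of each $\phi_i$, down to multiples of a sufficiently small inverse-polynomial unit. This preserves convexity and keeps the total error below $\epsilon/(16K)$. After scaling, the data are integers bounded by $\mathrm{poly}(nU/\epsilon)$.

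On such a grid, bisection on the level sets minimizes Eq. (12) exactly with $O(\log m)$ minimum cuts [14, 15]. Each cut is in a subgraph with a source and sink attached, and needs $O(n)$ further operations. This proves Theorem 2(b). ∎

## D Lower Bounds for Gradient Descent

**Lemma 4.** *Let $B$ be a system from Section 5 that is allowed in the given regime and uses at most $n$ nodes. Let $w$ lie in its row space. Suppose a unit vector $x\ge0$ satisfies $w^\top x\ge\alpha\|w^+\|>0$. Then $T(n)=\Omega(\|Bx\|^{-2})$, where the constant may depend on $\alpha$.*

*Proof.* Write $w=B^\top y$ and take rewards $r=\eta w$ with $\eta>0$ small. When $\eta\|y\|_\infty\le c$, Eq. (6) gives $g^*=f(\mu^0)$.

Let $s=\eta\alpha\|w^+\|/C_0^2$, and take $\eta$ small enough that $s\le1/2$. Maximizing Eq. (5) over $\Delta^\times$ gives $G_0\le\frac12\eta^2\|w^+\|^2=O(s^2)$. Substituting $\mu[sx]$ in Eq. (2), and using Eqs. (5) and (7), gives

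$$G_t\ge\tfrac12C_0^2s^2-\sqrt2\,s\,\|Bx\|\,\|\delta^t\|.$$

Every step satisfies $\frac L2\|\delta^{t+1}-\delta^t\|^2\le G_t-G_{t+1}$. By Cauchy–Schwarz, $\|\delta^t\|^2\le2tG_0/L=O(ts^2)$. Hence there are constants $c_1,c_2>0$ such that $G_t\ge\frac14C_0^2s^2\ge c_1G_0>0$ for all $t\le c_2\|Bx\|^{-2}$. The claim follows from the definition of $T(n)$. ∎

**Regime II** Take the path $x_1=x_2=\dots=x_n$. The vector $w_j=j-(n+1)/2$ sums to zero, so it lies in the row space. The unit vector with $x_j\propto j$ has $w^\top x=\Omega(\|w\|)$ and $\|Bx\|=\Theta(1/n)$. Thus $T(n)=\Omega(n^2)$.

**Regime III** Take $x_j=x'_j$ and $x_j+x'_j=x_{j+1}$ for $0\le j<k$. This uses $3k+1$ nodes. The functional $w^\top x=x_k-2^kx_0$ vanishes on the kernel of $B$, so $w$ lies in the row space, and $\|w^+\|=1$.

Set $x_0=x'_0=0$, and give the variables with index $j\ge1$ the value $2^{j-k}$. Then $w^\top x=1$, $1\le\|x\|\le2$ and $\|Bx\|=2^{1-k}$. After normalizing $x$, Lemma 4 gives $T(3k+1)=\Omega(4^k)$. Since $T$ is nondecreasing, this completes the proof of Theorem 1. ∎

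## E Reductions

**Minimum cut** Replace each vertex by a path whose edges have capacity exceeding the total capacity. This gives an equivalent graph of degree three with $n=O(m)$ and capacities $\omega_{ij}$. Make each vertex a wire and each edge a copy.

For a positive integer $V\le mW+1$, use penalties $\eta\omega_{ij}$ and rewards $r_s=\eta V$, $r_t=-\eta V$. Choose $\eta=1/\mathrm{poly}(mW)$ so that all of these have magnitude at most $c$.

If $\mu\in\mathcal M_L$ has $f(\mu)>f(\mu^0)$, then Eq. (5) gives $V(x_s-x_t)>\sum_{ij}\omega_{ij}|x_i-x_j|$. By averaging over thresholds between $x_t$ and $x_s$, some level set of $x$ is an $s$–$t$ cut of capacity below $V$. It can be found by sorting.

Conversely, suppose a cut has capacity at most $V-1$. Take a labeling with signal labels exactly on the source side, and mix it into $\mu^0$ with weight $\zeta$. By Eq. (5), the gain is at least $\eta\zeta-O(n\zeta^2)$, which is $\Omega(\eta^2/n)$ for the best $\zeta$. An $\epsilon$-solution with $\epsilon$ below this gain thus decides whether such a cut exists. Binary search on $V$ proves Theorem 2(c).

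**Linear programming** Homogenize the system to $Hy=bx_0$. In each nonzero row, move negative terms to the other side and add $x_0$ to both sides. Compute each term by binary doubling and addition, sum the terms, and equate the two sides. Finally, give each occurrence of a variable its own copy, and link the copies in a path.

The result is a system $Bx=0$ as in Section 5, with $O(N)$ variables that include $y$ and $x_0$. Each term involves at most $\log_2W+1$ doublings. Hence, for some $\Lambda=\mathrm{poly}(NW)$:

1. The promised solution extends to $\bar x\ge0$ with $B\bar x=0$, $\bar x_0=1$ and $\|\bar x\|\le\Lambda$.
2. Every $x$ satisfies $\|Hy-bx_0\|_\infty\le\Lambda\|Bx\|_1$.

Give $x_0$ the reward $\eta=\min(1/2,c\xi/\Lambda)$, and set all other rewards to zero. Let $s=\eta/(C_0\Lambda)^2$. By Eqs. (5) and (7), $\mu[s\bar x]$ is feasible, and its value exceeds $f(\mu^0)$ by at least $\eta^2/(2C_0^2\Lambda^2)$.

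Take $\epsilon$ to be half of this amount. Any $\epsilon$-solution then has $f(\mu)>f(\mu^0)$, so by Eq. (6) its signals satisfy $\eta x_0>c\|Bx\|_1$. Thus $x_0>0$ and

$$\|H(y/x_0)-b\|_\infty\le\Lambda\eta/c\le\xi.$$

This proves Theorem 2(d). ∎

Both reductions also apply to solvers for the dual. If $g(\delta)-g^*\le\epsilon$, Eq. (4) places the beliefs within $\sqrt{2\epsilon}$ of the primal optimum. By Eq. (10), completing the node beliefs with their best couplings then gives an $O(U\sqrt{n\epsilon})$-solution.
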